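# Convex Offloading and Autoscaling in Time Polylogarithmic in the Battery Capacity and the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge computing site that runs on harvested energy must decide in every time slot how much of its battery to spend on local servers. This is a Markov decision process whose state consists of the battery level and an exogenous Markov chain. Standard solution methods take time polynomial in the battery capacity $B$ or in the horizon $1/(1-\delta)$, where $\delta$ is the discount factor. We show that polylogarithmic dependence on both is possible.

We consider one lossless battery with integer energy levels and a cost that is convex in the computing power demand. A backup supply covers any shortfall, at a unit price no smaller than the marginal benefit of computing. Our algorithm finds a monotone policy that is $\varepsilon$-optimal from every state. Its running time is polynomial in $\log B$, $\log\frac1{1-\delta}$, $\log\frac1\varepsilon$, the number of exogenous states, the largest energy amount per slot, and the bit length of the other data. It rests on two facts: the cost of a threshold policy is a convex function of its energy usage, and thresholds act on usage as prices act on demand for gross substitutes. We also show that approximating the optimal cost becomes NP-hard if costs may be nonconvex or if the backup supply is all-or-nothing.

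## I. Introduction

Edge servers placed next to a base station can process workload with much less delay than a remote cloud. When they run on solar or wind energy, every unit spent now is a unit unavailable later. The operator must therefore choose how much work to offload and how many servers to activate with future workload, congestion and weather in mind.

Xu, Chen and Ren [1] formulated this problem as a Markov decision process (MDP). They reduced both decisions to one number, the computing power demand, and gave a learning algorithm that updates all battery levels in a batch. They also argued that, under convex costs, the optimal demand is nondecreasing in the battery level.

Batch updates reduce the data needed for learning, but the computation still passes over every battery level. This matters when decisions are frequent. With ten-millisecond slots and a battery that lasts ten hours, both the capacity $B$ and the relevant horizon are in the millions, although only a few energy units move in each slot.

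A monotone policy, however, has a short description. With $S$ exogenous states and at most $\Delta$ units of computing demand per slot, it is specified by $S\Delta$ thresholds of $O(\log B)$ bits each. Can it be found in time polynomial in the length of this description? Binary search does not apply directly, because the best position of each threshold depends on all the others.

We answer this question affirmatively for convex costs, up to an exponentially small loss in value. Our contributions are as follows.

- We identify a hidden convex structure. Every threshold rule is optimal for some choice of the marginal benefits of computing. As a result, its cost is a convex function of an $S\Delta$-dimensional *usage vector*.
- We show that thresholds with any prescribed usage can be computed by a market-clearing procedure. Its error decreases geometrically at a rate independent of the capacity, the discount factor and the mixing time of the exogenous chain.
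- We obtain an $\varepsilon$-optimal monotone policy in time polynomial in $S$, $\Delta$, the bit length of the data and $\log(1/\varepsilon)$ (Theorem 1). This holds for one lossless battery, convex costs and a sufficiently expensive backup that is charged per unit of shortfall. Consequences are given for average cost, for learning, and for capacitated inventory control with Markov-modulated demand.
- We prove that approximating the optimal cost within an additive error of one is NP-hard with nonconvex costs. The same is true with linear costs under the all-or-nothing backup rule of [1] (Theorem 2).

These are complexity results. The degree of the polynomial is high, and we make no claim about speed on small instances.

Section II reviews earlier work. Sections III and IV give the model and the computational problem. Section V presents the algorithm, Section VI analyzes it, and Section VII proves the hardness results. Section VIII concludes.

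## II. Related Work

Threshold and monotone policies are well known in storage control [1]–[3] and in inventory control with fluctuating demand [4]. Their parameters are usually computed by policy iteration or by a recursion over a table of storage levels [2], [3]. Other work avoids the MDP by accepting an optimality gap [5], [6] or by competing with a restricted policy class [7]. Recent work on trading with storage uses simulation and bounds regret against hindsight [8].

The closest complexity results are the approximation schemes of Halman et al. [9], [10] for scalar stochastic dynamic programs. Their running time is polylogarithmic in the number of levels, but polynomial in the horizon and in $1/\varepsilon$. They allow demand sizes written in binary, which we do not; exact solution in that setting is #P-hard [9]. Policy-gradient guarantees for Markov-modulated inventory are also polynomial in the horizon [11].

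For general one-counter MDPs, termination values can be approximated in exponential time [12], and the existence of good interval-based strategies can be decided in polynomial space [13]. To our knowledge, no earlier algorithm for the Markov-modulated storage problem is polylogarithmic in both capacity and horizon while polynomial in the number of exogenous states.

Several of our tools are borrowed. Evaluating a *fixed* policy by doubling is a standard matrix-analytic idea [14], [15]. Optimizing over performance vectors is the achievable-region approach [16], and related changes of variables convexify inventory problems [17]. Our market-clearing step follows the ascending-price algorithms of Duan and Mehlhorn [18] and of Bei, Garg and Hoefer [19]. The hardness proof uses the prime encoding of Stockmeyer and Meyer [20]. What is new is the structure that connects these tools for battery control, and the resulting algorithm.

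## III. System Model

Time is slotted and energy is measured in integer units. We write $x^+=\max\{x,0\}$.

### A. Workload and environment model

The workload, congestion and weather form an exogenous state $z$ in a set of size $S$. After the decision in a slot, the harvest $g\in\{0,\dots,\Delta\}$ and the next state $z'$ are drawn from $P(g,z'\mid z)$. We assume neither irreducibility nor fast mixing.

### B. Power and delay cost model

Basic operation needs $d(z)\in\{0,\dots,\Delta\}$ units. The controller chooses a computing demand $a\in\{0,\dots,\Delta\}$. As in [1], offloading and autoscaling are optimized within the slot for the given $a$. The resulting delay cost plus expected depreciation cost is $c(z,a)$. The marginal benefit of the $j$th unit is
$$p_{z,j}=c(z,j-1)-c(z,j),\qquad j=1,\dots,\Delta .$$

### C. Battery model

The battery level is $b\in\{0,\dots,B\}$. Computing may use only stored energy, so $a\le (b-d(z))^+$. The post-decision level and the next level are
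$$\tilde b=(b-d(z)-a)^+,\qquad b'=\min\{\tilde b+g,B\}. \tag{1}$$
The cost of the slot is
$$c(z,a)+\phi\,(d(z)+a-b)^+ +\psi\,(\tilde b+g-B)^+ +\ell(z,b). \tag{2}$$
Here $\phi\ge0$ is the backup price. The overflow price $\psi\ge0$ and the level cost $\ell$ are optional, and both are zero in the edge computing application. Costs are discounted by $\delta\in(0,1)$.

**Assumption 1.** For every $z$:

1. $\phi\ge p_{z,1}\ge\dots\ge p_{z,\Delta}$.
2. The function $\ell(z,\cdot)$ is convex and piecewise linear, and
$$-(1-\delta)\psi\le \ell(z,b-1)-\ell(z,b)\le(1-\delta)\phi .$$

Our backup rule differs from that of [1]. There, if $b<d(z)$, the backup supplies all $d(z)$ units and the battery is not drained. We call that rule *all-or-nothing*. It does not preserve convexity of the value function. For example, with constant $d=2$, no harvest and $c=0$, levels $0$ and $1$ have the same cost and level $2$ is strictly cheaper. Section VII shows that this difference changes the complexity of the problem.

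## IV. Problem Formulation

**Policy.** Let $V^\pi(s)$ be the expected discounted cost of policy $\pi$ from $s=(z,b)$, and let $V^*(s)=\min_\pi V^\pi(s)$. A policy is *$\varepsilon$-optimal* if $V^\pi(s)\le V^*(s)+\varepsilon$ for every $s$. We use the standard facts that $V^*$ is the unique fixed point of the Bellman operator and that a policy greedy for $V^*$ is optimal from every state [21].

**Input size.** All data are rational. The tables $c$, $d$ and $P$ are listed explicitly, and $\ell$ is given by its linear pieces. All numbers, including $B$ and $\delta$, are written in binary. Let $L\ge S\Delta$ be the length of the input. "Polynomial" means polynomial in $L$, in the bit length of any further argument, and in the logarithm of the inverse accuracy. We put
$$n=S\Delta,\qquad H=\frac1{1-\delta}.$$
Both $B$ and $H$ may be exponential in $L$.

**Requests.** It is convenient to enlarge the action set. In state $z$, the controller sees $\Delta$ *requests* $k=(z,j)$ and may accept any subset. Request $k$ uses one energy unit and lowers the cost by $p_k$. Equations (1) and (2) apply with $a$ equal to the number accepted, and with $c(z,a)$ replaced by $c(z,0)$ minus the accepted benefits. The restriction $a\le(b-d(z))^+$ is dropped. We number the requests $1,\dots,n$.

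This *request model* has the same $V^*$. An original action $a$ corresponds to accepting the first $a$ requests. Conversely, a subset of size $a$ can be replaced by the original action
$$\min\{a,\,(b-d(z))^+\}. \tag{3}$$
This leaves $\tilde b$ unchanged. It does not raise the cost, because the first requests have the largest benefits and each dropped unit saves $\phi\ge p_k$.

**Threshold rules.** A vector $\theta=(\theta_0,\dots,\theta_n)\in\mathbb Z^{n+1}$ defines a policy $\pi_\theta$ in the request model. In each slot, start with the *running level* $x=b-d(z)$ and examine the requests of $z$ in order. Accept request $k$ if
$$x\ge\theta_k-\theta_0,$$
and in that case decrease $x$ by one. The running level may be negative, and it always lies in $[-2\Delta,B]$. The coordinate $\theta_0$ is redundant, but it makes the algorithm symmetric.

The update of $x$ at each request is a nondecreasing map of the integers. Hence each request is accepted exactly when $b$ is at least some breakpoint. Applying (3) to $\pi_\theta$ therefore gives a policy that is nondecreasing in $b$.

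## V. Usage-Based Policy Optimization

We first define the usage vector and then describe the algorithm.

### A. The usage vector

Draw the initial state uniformly from the $S(B+1)$ states. For a policy $\pi$ in the request model, let $y_k(\pi)$ be the expected discounted number of acceptances of request $k$. The expected discounted cost has the form
$$J(\pi)=\beta(\pi)-p\cdot y(\pi),$$
where $\beta(\pi)$ collects the terms that do not involve $p$. Let $J^*=\min_\pi J(\pi)$.

Let $\nu_k\in[1/S,H]$ be the expected discounted number of times that request $k$ appears. It is computed exactly from an $S\times S$ linear system. Every usage vector lies in the box
$$\mathcal Y=\prod_{k=1}^n[0,\nu_k].$$
To a usage vector we append the coordinate $y_0=-\sum_{k\ge1}y_k$. Inner products with benefit vectors, and the norm $\|\cdot\|_1$, involve only the coordinates $1,\dots,n$.

We interpolate between threshold rules by rounding all coordinates with one common offset. For $\theta\in\mathbb R^{n+1}$, put
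$$\bar y(\theta)=\int_0^1 y\big(\pi_{\lfloor\theta+r\mathbf 1\rfloor}\big)\,dr,\qquad 
\bar J(\theta)=\int_0^1 J\big(\pi_{\lfloor\theta+r\mathbf 1\rfloor}\big)\,dr. \tag{4}$$
Each integral is a weighted average over at most $n+2$ threshold rules.

Finally, for $q\in[-\psi,\phi]^n$, let
$$G(q)=\min_\pi\{\beta(\pi)-q\cdot y(\pi)\}$$
be the optimal cost in the request model when the benefits are $q$. The entries of $q$ need not be ordered. Define
$$f(y)=\max_{q\in[-\psi,\phi]^n}\{G(q)+q\cdot y\}-p\cdot y. \tag{5}$$
This function is convex. It is $\Lambda$-Lipschitz in $\|\cdot\|_1$, where $\Lambda=1+\phi+\psi+\max_k|p_k|$.

Formula (5) appears to require solving many MDPs. We will show, however, that $f(\bar y(\theta))=\bar J(\theta)$. To evaluate $f(y)$, it is therefore enough to find thresholds whose usage is close to $y$ and to compute their cost.

### B. The algorithm

The procedure $\mathrm{MATCH}(y,\xi)$ takes a target $y\in\mathcal Y$ and an accuracy $\xi\in(0,1)$. It sets $\theta=0$ and $\eta=\xi/(200n(n+1))$, and repeats three steps.

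**Step 1.** Compute an estimate $\hat e$ of the excess usage $e=\bar y(\theta)-y\in\mathbb R^{n+1}$, with error at most $\eta$ in each coordinate. If $\max\hat e-\min\hat e\le\xi/2$, return $\theta$.

**Step 2.** Sort the coordinates of $\hat e$. Let $\hat\gamma$ be the largest gap between consecutive values, and let $A\subset\{0,\dots,n\}$ be the set of indices above this gap.

**Step 3.** The usage that leaves $A$ when its coordinates are raised by $t$ is
$$\tau(t)=\sum_{k\in A}\big(\bar y_k(\theta)-\bar y_k(\theta+t\mathbf 1_A)\big).$$
By bisection, find $t\ge0$ with $|\tau(t)-\hat\gamma/4|\le\hat\gamma/20$. Replace $\theta$ by $\theta+t\mathbf 1_A$.

> **Algorithm 1: Usage-based offloading and autoscaling**
>
> 1. Set $\varepsilon'=\varepsilon/(4S(B+1))$.
> 2. By the ellipsoid method, find $y\in\mathcal Y$ with $f(y)\le\min_{\mathcal Y}f+\varepsilon'$. Answer each query for $f$ by calling MATCH and evaluating $\bar J$.
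> 3. Set $\theta=\mathrm{MATCH}(y,\varepsilon'/(n\Lambda))$.
> 4. Evaluate, within $\varepsilon'$, the cost of each threshold rule in the average (4).
> 5. Take the rule with the smallest estimate, apply (3), and return the result.

## VI. Algorithm Analysis

### A. Structure of threshold rules

The usual structural argument shows that some threshold rule is optimal for given benefits. We need a converse, which must also cover all the rules in one average (4) at once.

**Lemma 1.** *For every $m\in\mathbb Z^n$ there is $q\in[-\psi,\phi]^n$ with the following property. Every threshold rule with $\theta_k-\theta_0\in\{m_k,m_k+1\}$ for all $k\ge1$ is optimal in the request model with benefits $q$.*

*Proof.* For benefits $q$, the Bellman operator $T_q$ can be computed one request at a time. Given $V$, define for $x\in\mathbb Z$
$$
\begin{aligned}
W_{z,\Delta}(x)&=\phi(-x)^+ +\mathbb E\big[\psi(x^++g-B)^+ +\delta V(z',\min\{x^++g,B\})\mid z\big],\\
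W_{z,j-1}(x)&=\min\{W_{z,j}(x),\ W_{z,j}(x-1)-q_{z,j}\},\qquad j=\Delta,\dots,1.
\end{aligned}\tag{6}
$$
Then $(T_qV)(z,b)=c(z,0)+\ell(z,b)+W_{z,0}(b-d(z))$.

Write $DF(x)=F(x-1)-F(x)$ for the marginal value of energy. We construct the marginal values first and choose $q$ afterwards.

Let $\mathcal U$ be the set of arrays $u(z,b)$, $1\le b\le B$, that are nonincreasing in $b$ and satisfy $-\psi\le\delta u\le\phi$. For $u\in\mathcal U$, define
$$
w_{z,\Delta}(x)=
\begin{cases}
\phi,&x\le0,\\
\mathbb E\big[\delta u(z',x+g)\mathbf 1\{x+g\le B\}-\psi\mathbf 1\{x+g>B\}\mid z\big],&x\ge1,
\end{cases}
$$
and then
$$
\begin{aligned}
w_{z,j-1}(x)&=w_{z,j}\big(x-\mathbf 1\{x>m_{z,j}\}\big),\\
(Ru)(z,b)&=D\ell(z,b)+w_{z,0}(b-d(z)).
\end{aligned}\tag{7}
$$

The function $w_{z,\Delta}$ is nonincreasing with values in $[-\psi,\phi]$. So is every $w_{z,j}$, since (7) composes with nondecreasing maps. By Assumption 1, $Ru$ is nonincreasing and has values in $[-(2-\delta)\psi,(2-\delta)\phi]$. Since $\delta(2-\delta)\le1$, the map $R$ sends $\mathcal U$ into itself. It is a $\delta$-contraction in the maximum norm, so it has a fixed point $u\in\mathcal U$. For this fixed point, set
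$$q_{z,j}=w_{z,j}(m_{z,j})\in[-\psi,\phi].$$

Let $V$ be any function with $DV=u$. We claim that $DW_{z,j}=w_{z,j}$ for all $j$. For $j=\Delta$ this follows by taking differences in (6).

Suppose it holds for $j$. In the minimum in (6), the cost of accepting minus the cost of rejecting is
$$w_{z,j}(x)-w_{z,j}(m_{z,j}).$$
Thus rejecting is optimal for $x\le m_{z,j}$, and accepting is optimal for $x\ge m_{z,j}$. Taking differences on these two ranges gives $DW_{z,j-1}=w_{z,j-1}$, which proves the claim.

It follows that $D(T_qV)=Ru=u$. The contraction $T_q$ therefore preserves the nonempty closed set $\{V:DV=u\}$, and its fixed point lies in that set. For this fixed point, the previous paragraph shows that both thresholds $m_k$ and $m_k+1$ are greedy at request $k$. ∎

**Lemma 2.** *We have $\min_{\mathcal Y}f\le J^*$, and $f(\bar y(\theta))=\bar J(\theta)$ for every $\theta\in\mathbb R^{n+1}$.*

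*Proof.* For every $\pi$ and $q$, we have $G(q)+q\cdot y(\pi)\le\beta(\pi)$. Hence $f(y(\pi))\le J(\pi)$. This gives the first claim and, by convexity, $f(\bar y(\theta))\le\bar J(\theta)$.

Let $m_k=\lfloor\theta_k-\theta_0\rfloor$. For every $r$,
$$\lfloor\theta_k+r\rfloor-\lfloor\theta_0+r\rfloor\in\{m_k,m_k+1\}.$$
By Lemma 1, one vector $q$ satisfies $G(q)+q\cdot y(\pi)=\beta(\pi)$ for all the rules $\pi$ in (4). Averaging this identity gives $f(\bar y(\theta))\ge\bar J(\theta)$. ∎

The next lemma is the gross substitutes property.

**Lemma 3.** *Let $\theta\in\mathbb R^{n+1}$ and $A\subseteq\{0,\dots,n\}$. As a function of $t$, the usage $\bar y_k(\theta+t\mathbf 1_A)$ is nonincreasing if $k\in A$ and nondecreasing if $k\notin A$.*

*Proof.* First take an integer $\theta$, a set $A\subseteq\{1,\dots,n\}$, and $\theta'=\theta+\mathbf 1_A$. Run both rules from the same state on the same inputs, with running levels $x$ and $x'$. We claim that at all times
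$$x\le x'\le x+1. \tag{8}$$
If $x'=x$, then $\pi_\theta$ accepts whenever $\pi_{\theta'}$ does. If $x'=x+1$, then $\pi_{\theta'}$ accepts whenever $\pi_\theta$ does. In both cases (8) is preserved. Basic demand and harvest leave $x'-x$ unchanged, and clipping at $0$ or $B$ can only move it toward zero.

By (8), a request in $A$ that is accepted by $\pi_{\theta'}$ is also accepted by $\pi_\theta$. A request outside $A$ that is accepted by $\pi_\theta$ is also accepted by $\pi_{\theta'}$. Thus, from $\theta$ to $\theta'$, the usage $y_k$ weakly decreases for $k\in A$ and weakly increases for the other requests.

Let $Q_t$ be the number of acceptances of $\pi_\theta$ through slot $t$, minus that of $\pi_{\theta'}$. It equals $x'-x$ plus the total amount by which clipping has reduced this difference. Hence $Q_t\ge0$. With $Q_{-1}=0$,
$$\sum_{t\ge0}\delta^t(Q_t-Q_{t-1})=(1-\delta)\sum_{t\ge0}\delta^tQ_t\ge0 .$$
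Therefore $y_0$ also weakly increases.

Taking $A$ to be a singleton shows that $y_k(\pi_\theta)$ is nondecreasing in $\theta_i$ whenever $i\ge1$ and $i\ne k$. Raising $\theta_0$ is the same as lowering all other coordinates. Taking $A=\{1,\dots,n\}$ therefore gives the same conclusion for $i=0$ and $k\ge1$.

By (4), $\bar y_k$ is nondecreasing in every real coordinate other than the $k$th. This proves the lemma for $k\notin A$.

The integrand in (4) has period one in $r$, so $\bar y(\theta+t\mathbf 1)=\bar y(\theta)$ for all real $t$. For $k\in A$, it follows that
$$\bar y_k(\theta+t\mathbf 1_A)=\bar y_k(\theta-t\mathbf 1_{A^c}),$$
which is nonincreasing in $t$. ∎

### B. Running time

We first show that a threshold rule can be evaluated without listing the battery levels.

**Lemma 4.** *For integer $\theta$, the quantities $y(\pi_\theta)$, $J(\pi_\theta)$ and $V^{\pi_\theta}(s)$, for a given $s$, can be computed to any accuracy in polynomial time. The same holds for $\bar y(\theta)$ and $\bar J(\theta)$ with rational $\theta$.*

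*Proof.* Let $\Pi$ be the transition matrix of $\pi_\theta$. Each required number has the form $\alpha^\top(\mathrm{Id}-\delta\Pi)^{-1}v$, where $\alpha$ is an initial distribution and $v$ is a vector of one-slot costs or acceptances.

Find the breakpoint of each request by binary search. Cut $\{0,\dots,B\}$ at these points and at the breakpoints of $\ell$. Make singletons of the level of $s$ and of each level within $2\Delta$ of $0$ or $B$. This gives polynomially many *pieces*. Within a piece, the law of the level increment and of $z'$ does not depend on $b$, and $\alpha$ and $v$ are affine in $b$ for each $z$.

For an interval $I$ of levels, let $\Pi_I$ be the restriction of $\Pi$ to the states with level in $I$, and put $N_I=(\mathrm{Id}-\delta\Pi_I)^{-1}$. This matrix is nonnegative and has row sums at most $H$. Let $\partial I$ consist of the states in the lowest $2\Delta$ and highest $2\Delta$ levels of $I$. The *summary* of $I$ is the table of numbers $v_1^\top N_Iv_2$, where $v_1$ and $v_2$ range over the following $O(n)$ vectors:

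- the unit vectors of the states in $\partial I$;
- for each $z$, the indicator $\mathbf 1_z$ and the vector $(b-\min I)\mathbf 1_z$;
- the restrictions of $\alpha$ and $v$.

Let $I$ and $I'$ be adjacent, and put $N=\mathrm{diag}(N_I,N_{I'})$. The level changes by at most $2\Delta$ per slot, so transitions between the two intervals involve only $\partial I\cup\partial I'$. Thus
$$\mathrm{Id}-\delta\Pi_{I\cup I'}=N^{-1}-ECE^\top,$$
where the columns of $E$ are the unit vectors of these states and $C$ holds the discounted crossing probabilities. The Woodbury identity gives
$$N_{I\cup I'}=N+NEC\,(\mathrm{Id}-E^\top NEC)^{-1}E^\top N. \tag{9}$$
Each listed vector of $I\cup I'$ restricts to a linear combination of listed vectors on each half. Hence (9) produces the summary of the union from the two summaries, using matrices of size $O(n)$. The inverse in (9) equals $\mathrm{Id}+E^\top N_{I\cup I'}EC$, so its row sums are at most $H$.

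Halve $\{0,\dots,B\}$ recursively, down to single levels. The tree has depth $O(\log(B+1))$, and at most two interval lengths occur at each depth. At each depth, only polynomially many intervals meet more than one piece.

For an interval inside a piece, the entries for the first two kinds of vectors depend only on the piece and the length. The entries for $\alpha$ and $v$ are linear combinations of those. Reusing these tables, we reach the summary of the root with polynomially many applications of (9).

It remains to control rounding. All the exact small matrices above, including the inverses, have norm at most some $\Gamma=2^{\mathrm{poly}(L)}$. One application of (9) therefore multiplies errors by at most $\Gamma^{O(1)}$, as long as they are below $\Gamma^{-O(1)}$. For final accuracy $\eta$, it suffices to keep $O(\log(B+1)\log\Gamma+\log(1/\eta))$ bits.

The last claim follows because (4) averages at most $n+2$ rules with explicit rational weights. ∎

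**Lemma 5.** *For every rational $y\in\mathcal Y$, the procedure $\mathrm{MATCH}(y,\xi)$ returns $\theta$ with $\|\bar y(\theta)-y\|_\infty\le\xi$. It uses $O(n^3\log(2nH/\xi))$ rounds and polynomial time.*

*Proof.* The coordinates of $e$ sum to zero, so $\|e\|_\infty\le\max e-\min e$. At termination, this is at most $\xi/2+2\eta\le\xi$.

Consider a round that does not terminate. Then $\hat\gamma>\xi/(2n)=100(n+1)\eta$, and
$$\hat\gamma\ge\frac{\max e-\min e}{2n}\ge\frac{\|e\|_2}{2n\sqrt{n+1}}. \tag{10}$$
The true gap $\gamma=\min_{k\in A}e_k-\max_{k\notin A}e_k$ is at least $\hat\gamma-2\eta\ge0.99\hat\gamma$. Since $e$ sums to zero,
$$\sum_{k\in A}e_k=\frac1{n+1}\sum_{k\in A}\sum_{i\notin A}(e_k-e_i)\ge\frac\gamma2. \tag{11}$$

*Step 3 succeeds.* Let $t_{\max}$ be the least power of two that is at least $\max\theta-\min\theta+B+2\Delta+2$. Consider the point $\theta+t_{\max}\mathbf 1_A$.

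If $0\notin A$, the requests in $A$ are never accepted, so the total excess of $A$ is nonpositive. If $0\in A$, every request outside $A$ is always accepted and has usage $\nu_k\ge y_k$. The total excess of $A$ is again nonpositive. By (11), in both cases
$$\tau(t_{\max})\ge\gamma/2\ge0.49\hat\gamma .$$

We have $\tau(0)=0$. The function $\tau$ is $n^2H$-Lipschitz: changing $t$ by $h$ alters the rule in (4) on a set of offsets of measure at most $n|h|$, and $\sum_{k\in A}y_k(\pi)$ ranges over an interval of length at most $nH$.

We can estimate $\tau$ within $2n\eta\le\hat\gamma/50$. Bisect $[0,t_{\max}]$, keeping the estimate below $\hat\gamma/4$ at the left end and at least $\hat\gamma/4$ at the right end. Once the interval is shorter than $\hat\gamma/(50n^2H)$, its right end meets the requirement of Step 3.

*The excess contracts.* By Lemma 3, the update lowers $e_k$ by some $\sigma_k\ge0$ for $k\in A$, and raises it by some $\sigma_k\ge0$ for $k\notin A$. The changes on each side add up to $\tau=\tau(t)\in[0.2\hat\gamma,0.3\hat\gamma]$. Thus $\|e\|_2^2$ falls by
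$$2\sum_{k\in A}\sigma_ke_k-2\sum_{k\notin A}\sigma_ke_k-\sum_k\sigma_k^2
\ \ge\ 2\tau(\gamma-\tau)\ \ge\ \frac{\hat\gamma^2}4 .$$
By (10), each round multiplies $\|e\|_2^2$ by at most
$$1-\frac1{16n^2(n+1)}.$$
Initially $\|e\|_2\le2nH$, and the procedure stops once $\|e\|_2\le\xi/8$. This gives the bound on the number of rounds.

Each round increases the bit length of the integer parts of $\theta$ by $O(1)$, beyond an initial $O(\log(B+\Delta))$ bits. All steps $t$ lie on one dyadic grid of polynomial precision. The time bound now follows from Lemma 4. ∎

We use the following result of Grötschel, Lovász and Schrijver [22, Theorem 4.3.13]. Let a convex body $K\subset\mathbb R^n$ be given by a weak membership oracle, an inner ball and an outer ball. Let $F:\mathbb R^n\to\mathbb R$ be convex and given by an oracle that evaluates it to any requested accuracy. For rational $\eta>0$, one can find in oracle-polynomial time a point $y$ within distance $\eta$ of $K$ such that $F(y)\le F(y')+\eta$ for every $y'$ whose $\eta$-ball lies in $K$.

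**Theorem 1.** *Under Assumption 1, for every rational $\varepsilon\in(0,1)$, Algorithm 1 runs in time polynomial in $L$ and $\log(1/\varepsilon)$. It returns a deterministic stationary $\varepsilon$-optimal policy that is nondecreasing in the battery level. Within the same time bound, $V^*(s)$ can be computed to accuracy $\varepsilon$ at any given state $s$.*

*Proof.* By Lemmas 2 and 5, if $\theta=\mathrm{MATCH}(y,\xi)$, then
$$|f(y)-\bar J(\theta)|\le n\Lambda\xi. \tag{12}$$
Together with Lemma 4, this evaluates $f$ on $\mathcal Y$ to any accuracy in polynomial time.

Let $[y]$ be the coordinatewise projection of $y$ onto $\mathcal Y$, and define
$$F(y)=\min_{y'\in\mathcal Y}\{f(y')+\Lambda\|y-y'\|_1\}=f([y])+\Lambda\|y-[y]\|_1 .$$
The equality holds because $f$ is $\Lambda$-Lipschitz and $\|y-y'\|_1=\|y-[y]\|_1+\|[y]-y'\|_1$ for $y'\in\mathcal Y$. The first expression shows that $F$ is convex, and the second lets us evaluate it.

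Apply the cited theorem to $F$ and $K=\mathcal Y$ with $\eta\le1/(2S)$, and project its output onto $\mathcal Y$. The resulting point satisfies $f(y)\le\min_{\mathcal Y}f+(1+n\Lambda)\eta$. A suitable $\eta$ therefore implements line 2 in polynomial time.

By Lemma 2 and (12), line 3 gives $\bar J(\theta)\le J^*+2\varepsilon'$. Some rule in the average (4) costs no more than $\bar J(\theta)$. The selected rule $\pi$ thus has $J(\pi)\le J^*+4\varepsilon'$, that is,
$$\sum_s\big(V^\pi(s)-V^*(s)\big)\le4\varepsilon'S(B+1)=\varepsilon .$$
Every term is nonnegative, so $\pi$ is $\varepsilon$-optimal. Applying (3) gives an admissible monotone policy of no greater cost.

To approximate $V^*(s)$, run the algorithm with $\varepsilon/2$ and evaluate $V^\pi(s)$ within $\varepsilon/2$ by Lemma 4. ∎

### C. Consequences

Because the horizon enters only through its logarithm, we can afford a discount factor exponentially close to one. In the next two corollaries $\ell=0$, and $C_{\max}\ge1$ bounds the absolute cost of a slot. This bound can be chosen independently of $B$.

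**Corollary 1 (average cost).** *Suppose that Assumption 1 holds, $\ell=0$, and the exogenous chain is irreducible. A monotone policy whose long-run average cost is within $\varepsilon$ of optimal can be computed in polynomial time.*

*Proof.* Let $\rho$ be the least positive transition probability of the exogenous chain. Its expected hitting times are at most $\Theta=S\rho^{-S}$. Copying decisions in the request model shows that $V^*$ is $(\phi+\psi)$-Lipschitz in $b$.

Waiting for a given exogenous state costs at most $C_{\max}\Theta$ in expectation. Since $|V^*|\le C_{\max}H$, discounting during the wait changes the continuation cost by at most the same amount. Hence, for every $\delta$,
$$\max V^*-\min V^*\le\Omega:=2C_{\max}\Theta+(\phi+\psi)B .$$
Apply Theorem 1 with $1-\delta=\varepsilon/(\Omega+1)$ and accuracy $1/2$, obtaining $\pi$. Summing the Bellman equation of $\pi$ over time bounds its average cost by $(1-\delta)\max V^\pi$. Summing the Bellman inequality for $V^*$ shows that every policy has average cost at least $(1-\delta)\min V^*$. The difference is at most $\varepsilon$. ∎

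As observed in [1], the exogenous inputs are seen whatever the controller does. The usual plug-in argument therefore gives a learner with no table of battery levels.

**Corollary 2 (learning).** *Suppose that Assumption 1 holds, $\ell=0$, and only $P$ is unknown. Given*
$$M=O\!\left(C_{\max}^2H^4\varepsilon^{-2}\big(S\Delta+\log(S/\kappa)\big)\right)$$
*independent transitions from each exogenous state, one can compute a policy that is $\varepsilon$-optimal with probability at least $1-\kappa$. The time is polynomial in $M$ and the length of the known data, and so is polylogarithmic in $B$.*

*Proof.* By Hoeffding's inequality and a union bound over sets of outcomes, with probability at least $1-\kappa$ every empirical row is within $\eta=\varepsilon/(8C_{\max}H^2)$ of the true row in total variation. Couple the two input processes. The value of every policy changes by at most
$$\sum_{t\ge0}2C_{\max}\eta(t+1)\delta^t=\varepsilon/4 .$$
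Apply Theorem 1 to the empirical model with accuracy $\varepsilon/2$. ∎

**Corollary 3 (inventory).** *Consider a discounted inventory system with backlogging and unbounded integer stock. Production and Markov-modulated demand lie in $\{0,\dots,\Delta\}$ in each period, and there is no lead time. Production costs are convex, and stock costs are convex and piecewise linear with finitely many pieces. A policy within $\varepsilon$ of optimal from a given initial state can be computed in time polynomial in $\Delta$, the input length and $\log(1/\varepsilon)$.*

*Proof.* Put $d=0$, let $a$ be $\Delta$ minus production, and let $g$ be $\Delta$ minus demand. Choose $\phi=\psi$ large enough for Assumption 1, which takes polynomially many bits. Let $B=2\Delta(T+2)$ and translate the initial stock to $B/2$.

The two systems agree during the first $T$ periods. In both, the absolute cost of a period $t\ge T$ is at most $C'(t+1)$, where $C'$ has polynomially many bits and does not depend on $T$. Some $T$ with polynomially many bits therefore makes both discounted tails at most $\varepsilon/5$. Apply Theorem 1 with accuracy $\varepsilon/5$. ∎

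## VII. Hardness Without Convexity

We now show that neither the convex cost nor our backup rule can simply be dropped from Theorem 1, unless $\mathrm P=\mathrm{NP}$.

**Theorem 2.** *Let $\psi=0$ and $\ell=0$, with the input encoded as in Section IV. Computing $V^*(s)$ within an additive error of one is NP-hard in each of the following models:*

1. *the model of Section III, with $c(z,\cdot)$ nonincreasing but not necessarily convex;*
2. *the model with the all-or-nothing backup rule, even if every $c(z,\cdot)$ is linear and Assumption 1 holds.*

*Proof.* We reduce from the following problem. Given pairs $(r_j,\mu_j)$, $j=1,\dots,M$, with $0\le r_j<\mu_j$ and the moduli written in unary, is there an integer $x$ with $x\not\equiv r_j\pmod{\mu_j}$ for all $j$?

This problem is NP-hard by the encoding of [20]. Assign the first primes to the variables of a 3-CNF formula, and forbid all residues other than $0$ and $1$ modulo each prime. For each clause, forbid the falsifying residue modulo the product of its primes.

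Set $B=\prod_j\mu_j$, $\Delta=\max_j\mu_j$ and $\kappa=1/(8MB(B+1))$. The system starts with a full battery in a state $z_0$ with $c(z_0,a)=-a$. It leaves $z_0$ with probability $\kappa$ per slot, for a state $z_j$ with $j$ uniform in $\{1,\dots,M\}$. It leaves $z_j$ with probability $\kappa$ per slot, passes through a *test* of at most $\Delta$ slots, and is absorbed. The values of $c$, $d$ and $g$ are zero unless specified. Let $x$ be the battery level on leaving $z_0$.

*Model 1.* Let $c(z_j,a)=-\mu_j\mathbf 1\{a\ge\mu_j\}$. The test is one slot with cost
$$-\min\{a,\mu_j-1\}+\mathbf 1\{a=r_j\}.$$
Define the *loss* as the undiscounted total cost plus $B$.

Zero loss requires spending only multiples of $\mu_j$ in $z_j$, and then spending all the remaining energy in the test. This remainder must be below $\mu_j$ and different from $r_j$. Hence zero loss requires $x\not\equiv r_j\pmod{\mu_j}$.

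*Model 2.* Let $\phi=1$ and $d(z_j)=\mu_j$. If the sojourn in $z_j$ lasts at least $B$ slots and nothing is spent on computing there, the battery stops at $r=x\bmod\mu_j$.

The test first supplies one unit of harvest. It then presents the basic demands $\mu_j,\mu_j-1,\dots,r_j+2$, followed by $r_j$ demands of one unit. If $r>r_j$, the demand $r+1$ empties the battery. If $r<r_j$, the unit demands empty it. If $r=r_j$, one unit remains.

Subtract $d(z)$ from the cost of each slot. This changes $V^*$ by a number computable in polynomial time. Define the loss as the remaining undiscounted total cost plus $B+1$. It counts the energy that is neither spent in $z_0$ nor used for basic demand.

*The gap.* In both models, the loss is an integer in $[0,B+1]$.

Suppose a solution $x\in[0,B]$ exists. The controller can move to level $x$ in $z_0$ and obtain zero loss whenever both sojourns last at least $B$ slots. Its expected loss is at most $2\kappa B(B+1)=1/(4M)$.

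Suppose no solution exists. The index $j$ is independent of $x$, so $x\equiv r_j\pmod{\mu_j}$ with probability at least $1/M$. If the sojourn in $z_j$ also lasts at least $B$ slots, the loss is at least one. Every policy therefore has expected loss at least $(1-\kappa B)/M\ge15/(16M)$.

After the subtraction in Model 2, the absolute costs along a path sum to at most $B+1$ in both models. The expected time to absorption is at most $2/\kappa+\Delta$. Choose
$$1-\delta=\frac1{16M(B+1)(2/\kappa+\Delta)} .$$
Discounting then changes each expected total by at most $1/(16M)$, so the two cases are separated by at least $9/(16M)$. Multiplying all costs and prices by $4M$ makes the separation larger than two. The instance has polynomial size. ∎

## VIII. Conclusion

For one lossless battery with convex costs and a sufficiently expensive per-unit backup, a near-optimal offloading and autoscaling policy can be computed in time polylogarithmic in the capacity, the horizon and the inverse accuracy. The time remains polynomial in the number of exogenous states and in the energy moved per slot. The cost becomes convex when threshold rules are described by their usage, and gross substitutability lets us convert usage back into thresholds. With nonconvex costs or an all-or-nothing backup, approximating the optimal cost is NP-hard.

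We do not know whether exactly optimal thresholds can be found in polynomial time. It is also open whether the method extends to leaky batteries, where the coupling in Lemma 3 no longer applies, or to several sites that share workload.
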